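# The Cost of Ignoring Is a Staircase: Sharp Thresholds for Global Reweighting-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized weighting (Vainsencher, Mannor and Xu, 2017) ignores outliers by minimizing a non-convex objective $\mathcal L_\beta$ over a model and weights on the data. We ask how the cost of finding its *global* minimum grows with the amount that must be ignored. For smooth convex losses with condition number $h$, the answer is governed by $\kappa=\min\mathcal L_\beta/\beta$, and it changes in jumps at

$$\theta_k=\frac{1}{h-1+2h/k},\qquad k=1,2,\dots$$

Below $\theta_1$, Reweighting-Minimization with a simple annealing rule converges linearly to the global minimum from every starting point. For $h>1$ and $\theta_k<\kappa<\theta_{k+1}$, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-k/2})$ queries. Above $\lim_k\theta_k$ it takes exponentially many. None of the bounds involves the dimension, the sample size or the size of the outliers. For location estimation the first threshold is $1/2$, and exact minimization is NP-hard as soon as it is crossed.

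## 1. Introduction

Vainsencher, Mannor and Xu (2017), henceforth VMX, learn under gross noise by letting the learner reweight the sample, at a quadratic price $\beta$ for leaving the uniform weights. Points with very large loss receive weight zero. Their Reweighting-Minimization (RM) algorithm alternates between the best weights for the current model and the best model for the current weights.

VMX prove linear convergence of RM on sets of models where it is a contraction. To cover all models, their argument needs a very large $\beta$. In location estimation, $\beta$ must exceed the squared diameter of the sample, outliers included, and then nothing is ignored. They show on one example that lowering $\beta$ during the run can help, and leave initialization and general schedules open.

We study the question behind both issues: *how many weighted fits and passes over the data does it take to minimize $\mathcal L_\beta$ globally, given how much has to be ignored?* The natural measure of that amount is $\kappa=\min\mathcal L_\beta/\beta$. If some model has average loss $\sigma^2$ on a fraction $1-q$ of the data, then uniform weights on that fraction give

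$$\min\mathcal L_\beta/\beta\le\frac{\sigma^2}{\beta}+\frac{q}{1-q}.\tag{1}$$

Our results come from one structural fact, Proposition 2: the *value* of $\mathcal L_\beta$ at a model limits the *number of directions* in which it can be concave there. Since that number is an integer, the cost grows in steps.

**Global convergence:** For $\kappa<\theta_1=1/(3h-1)$, it suffices to run RM while keeping the regularization proportional to the current objective. In terms of (1), this tolerates any outlier fraction below $1/(3h)$ once $\beta/\sigma^2$ is large.

**Query complexity:** Each further threshold multiplies the optimal cost by $\varepsilon^{-1/2}$. The thresholds correspond to the outlier fractions with $qh=\frac13,\frac24,\frac35,\frac46,\dots$ The lower bounds hold for all randomized algorithms. Hence no other schedule, restart rule or black-box method has logarithmic cost beyond $\theta_1$.

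**Hardness with explicit data:** For location estimation, exact minimization is NP-hard under the promise $\min\mathcal L_\beta\le\kappa\beta$, for every fixed $\kappa>\theta_1=1/2$.

Section 2 gives the setting, the structural result and the algorithm. Section 3 treats the range below the first threshold, and Section 4 the range above it. Section 5 discusses earlier work and Section 6 concludes. Proofs are in the appendices.

### Technical prelude

For $\mathbf u,\mathbf v\in\mathbb R^n$ indexed by the data we write $\mathbb E\mathbf u=n^{-1}\sum_iu_i$, $\langle\mathbf u,\mathbf v\rangle_\mu=n^{-1}\sum_iu_iv_i$ and $\|\mathbf u\|_\mu^2=\langle\mathbf u,\mathbf u\rangle_\mu$. Weights lie in $\triangle=\{\mathbf w\ge0:\mathbb E\mathbf w=1\}$. Models lie in $\mathbb R^d$ with the Euclidean norm $\|\cdot\|$. The indicator of a set $A$ of indices is $\chi_A$, and $[x]_+=\max\{x,0\}$.

A function is $L$-*smooth* if its gradient is $L$-Lipschitz. If it is also nonnegative, then $\|\nabla\ell\|^2\le2L\ell$. The *curvature* of a function in a unit direction $v$ is its second derivative along a line parallel to $v$. Curvature bounds are understood to hold at almost every point of each such line.

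## 2. Formulation

The losses $\ell_1,\dots,\ell_n:\mathbb R^d\to[0,\infty)$ are convex and $L$-smooth, and their average is $\lambda$-strongly convex. We call $h=L/\lambda\ge1$ the condition number. The losses and their gradients need not be bounded, and there is no statistical assumption on the data. With $\ell^m=(\ell_i(m))_i$, the objective of VMX is

$$\mathcal L_\beta(m)=\min_{\mathbf w\in\triangle}\left\{\langle\mathbf w,\ell^m\rangle_\mu+\beta\|\mathbf w-\mathbf 1\|_\mu^2\right\}.$$

The minimizing weights are $w_i=[a-\ell_i(m)/(2\beta)]_+$, where the *level* $a=a(m)$ is determined by $\mathbb E\mathbf w=1$ (VMX, Proposition 1). Let $A(m)=\{i:w_i>0\}$. Note that $\mathcal L_\beta$ is nondecreasing in $\beta$, while $\mathcal L_\beta/\beta$ is nonincreasing.

**Definition 1** *Let $\kappa,D>0$. An instance with starting point $m^0$ has* type $(h,\kappa,D)$ *if $\mathcal L_\beta$ has a global minimizer $m^*$ with*

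$$\mathcal L_\beta(m^*)\le\kappa\beta,\qquad\lambda\|m^0-m^*\|^2\le2\beta D^2.$$

*An* $\varepsilon$-minimizer *is a model with $\mathcal L_\beta(m)\le\mathcal L_\beta(m^*)+\varepsilon\beta$. Throughout, $0<\varepsilon<1/2$.*

**Proposition 2** *The following hold at every model $m$.*

*(P1) The value bounds the level: $1\le a\le1+\mathcal L_\beta(m)/\beta$. Also, $\mathbb E\min\{\ell_i(m),2\beta a\}=2\beta(a-1)$.*

*(P2) Slow variation: the functions $\sqrt{\ell_i}$ and $\sqrt{2\beta a}$ are $\sqrt{L/2}$-Lipschitz in $m$.*

*(P3) Surviving convexity: with the weights of $m$ held fixed, the weighted loss is $L$-smooth and has curvature at least $\lambda\big(1-(h-1)(a-1)\big)$.*

*(P4) Limited concavity: $\mathcal L_\beta$ has the locally Lipschitz gradient $\mathbb E\,w_i\nabla\ell_i(m)$. Its curvature in direction $v$ is at most $L$ and at least*

$$\lambda\big(1-(h-1)(a-1)\big)-v^\top M(m)v,\qquad M(m)=\frac1{2\beta}\,\mathbb E\,\chi_{A(m)}\nabla\ell_i(m)\nabla\ell_i(m)^\top.$$

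*Moreover, $\operatorname{tr}M(m)\le2L(a-1)$.*

The trace bound explains the thresholds. The $k$-th largest eigenvalue of $M(m)$ is at most $2\lambda h(a-1)/k$. Orthogonally to the top $k-1$ eigenvectors, the lower bound in (P4) is therefore at least

$$\lambda\left(1-\frac{a-1}{\theta_k}\right)\ge\lambda\left(1-\frac{\mathcal L_\beta(m)}{\theta_k\beta}\right).\tag{2}$$

### 2.1. Implementation

Algorithm 1 adds one line to RM. Its parameter $\tau$ is any number in $(\kappa,\theta_1)$.

**Algorithm 1** Annealed RM.

1. Input: the losses, $\beta$, $\tau$, and any model $m^0$.
2. Let $b_1$ be the first $b\in\{\beta,2\beta,4\beta,\dots\}$ with $\mathcal L_b(m^0)\le\tau b$.
3. For $s=1,2,\dots$:
   - (a) *R step:* let $\mathbf w^s$ be the minimizing weights in $\mathcal L_{b_s}(m^{s-1})$.
   - (b) *M step:* let $m^s=\arg\min_m\langle\mathbf w^s,\ell^m\rangle_\mu$.
   - (c) *Annealing:* let $b_{s+1}=\max\{\beta,\ \mathcal L_{b_s}(m^s)/\tau\}$.

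Step 2 uses only the vector $\ell^{m^0}$. Step 3(c) costs one more projection onto the simplex per iteration.

## 3. Linear convergence to the global minimum

By (2) with $k=1$, $\mathcal L_\beta$ is locally convex wherever it is below $\theta_1\beta$. This alone would allow many separate wells. Varying $\beta$ shows that there is only one.

**Lemma 3** *For every $\tau<\theta_1$, the set $\{m:\mathcal L_\beta(m)\le\tau\beta\}$ is convex, and $\mathcal L_\beta$ is $\lambda(1-\tau/\theta_1)$-strongly convex on it.*

Thus a fixed point of RM with value below $\theta_1\beta$ is the unique global minimizer, however it was found. Also, since $\mathcal L_\beta\ge0$, the set in Lemma 3 has squared diameter at most $8\tau\beta/(\lambda(1-\tau/\theta_1))$. So when the right side of (1) is below $\theta_1$, a minimizer exists and its distance from the model that fits the inliers is bounded independently of the outliers.

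**Theorem 4** *Let $\kappa<\tau<\theta_1$ and $\gamma=(1-\tau/\theta_1)/h$. On every instance of type $(h,\kappa,D)$, the iterate $m^s$ of Algorithm 1 is an $\varepsilon$-minimizer whenever*

$$s\ge2+\frac{\tau}{\gamma(\tau-\kappa)}\log\left(1+\frac{2hD^2}{\tau-\kappa}\right)+\frac1\gamma\log\frac1\varepsilon.$$

### 3.1. Examples

In location estimation, $\ell_i(m)=\|m-x_i\|^2$, so $h=1$ in every dimension and $\theta_k=k/2$. Example 1 of VMX has 90 points in $[-1,1]$ and 10 points near 100. They obtain convergence for $\beta=102^2$, and then for $\beta=12^2$ by restarting. By (1), Theorem 4 applies to every $\beta\ge3$, wherever the ten outliers lie.

Annealing is needed even far below the threshold. Put 98 points at $0$, one at $X$ and one at $99X$, where $X^2\ge200\beta$. The sample mean $X$ is a fixed point of plain RM with value $99\beta$, while the minimum is at most $\beta/49$.

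In ridge regression, $\ell_i(m)=(\langle m,x_i\rangle-y_i)^2+\lambda_0\|m\|^2$ and

$$h=\frac{\lambda_0+\max_i\|x_i\|^2}{\lambda_0+\lambda_{\min}(\mathbb E\,x_ix_i^\top)}.$$

The responses are unrestricted, but outlying covariates increase $h$.

## 4. Complexity above the first threshold

We allow an algorithm to use both the subroutine of VMX and gradients.

**Definition 5** *A* query *names either a model, or weights $\mathbf w\in\triangle$. In the second case the model is a minimizer of the weighted loss, if one exists. The reply is the model with its $n$ losses and $n$ gradients. Let $\mathsf N(\varepsilon)$ be the least number of queries with which a randomized algorithm, given $\beta,\lambda,h,\kappa,D,m^0$, finds an $\varepsilon$-minimizer with probability at least $2/3$ on every instance of type $(h,\kappa,D)$, for all $n$ and $d$.*

Theorem 4 gives $\mathsf N(\varepsilon)=O(\log(1/\varepsilon))$ for $\kappa<\theta_1$. Let $\theta_\infty=1/(h-1)$.

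**Theorem 6** *Let $k\ge1$. There are $c,C>0$, depending only on $h,\kappa,D,k$, such that:*

*(a) If $\kappa<\theta_{k+1}$, then $\mathsf N(\varepsilon)\le C\varepsilon^{-k/2}$.*

*(b) If $h>1$ and $\kappa>\theta_k$, then $\mathsf N(\varepsilon)\ge c\,\varepsilon^{-k/2}-1$.*

*(c) For every $\kappa$, $\mathsf N(\varepsilon)\le\exp\big(C\varepsilon^{-1}\log(1/\varepsilon)\big)$.*

*(d) If $h>1$ and $\kappa>\theta_\infty$, then $\mathsf N(\varepsilon)\ge\exp(c/\varepsilon)$ for all small $\varepsilon$.*

*In particular, $\mathsf N(\varepsilon)=\Theta(\varepsilon^{-k/2})$ when $h>1$ and $\theta_k<\kappa<\theta_{k+1}$.*

The upper bounds are deterministic. The difficulty in (a) is that the concave directions change from one model to another. We first build a list of models, of length independent of $n$ and $d$, one of which is close to $m^*$. Near that model a single $k$-dimensional subspace accounts for all the concavity, and we search it on a grid. For (b), we show that just above $\theta_k$ the minimizers can fill a $k$-dimensional ball, in which a slightly better model can be hidden.

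When $h=1$ the losses are quadratic and one query reveals them, so no query lower bound is possible. The first threshold is then a computational one.

**Theorem 7** *Fix $\kappa>1/2$. Given a rational number $V$ and rational points $x_1,\dots,x_n$ whose location objective satisfies $\min\mathcal L_1\le\kappa$, it is NP-hard to decide whether $\min\mathcal L_1\le V$. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds $\varepsilon$-minimizers of such instances in time polynomial in the input length and $\log(1/\varepsilon)$.*

For $\kappa<1/2$, in contrast, Theorem 4 needs only $O(\log((2+D)/\varepsilon))$ weighted means. The hardness concerns high precision, which is consistent with Theorem 6(a).

## 5. Related work

The closest work is VMX, whose objective, weight formula and algorithm we use. Their Section 3.2 suggests decreasing $\beta$. Theorem 4 supplies a general schedule, and Theorems 6 and 7 show that its threshold cannot be raised. The dual formula (3) below presents $\mathcal L_\beta$ as an inverted optimized certainty equivalent, a class whose generalization is studied by Lee et al. (2020).

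Deforming a convex objective into a robust one is the idea of graduated non-convexity (Blake and Zisserman, 1987; Yang et al., 2020). Hazan et al. (2016) prove global convergence of a graduated method, assuming that successive smoothings have nearby minimizers and are strongly convex around them. Lemma 3 derives a property of this kind from the optimal value alone. Our update of $b_s$ is a damped relative of the iteration of Dinkelbach (1967), applied to the ratio $\langle\mathbf w,\ell^m\rangle_\mu/(\tau-\|\mathbf w-\mathbf 1\|_\mu^2)$.

Global guarantees for reweighting are known under statistical assumptions. Bhatia et al. (2015), Mukhoty et al. (2019) and Shen and Sanghavi (2019) recover a regression vector from well-spread covariates with a constant fraction of corruptions. On those designs they tolerate more outliers than our worst-case bound, since $h\ge d$ in unregularized regression. Zhang et al. (2019) prove uniqueness of the stationary point of non-convex M-estimators in a gross error model with few outliers. Zhu et al. (2022) show that stationary points of a spectral objective for mean estimation are approximately optimal below contamination $1/3$.

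On the negative side, many robust fitting problems are hard in the worst case (Chin et al., 2018; Antonante et al., 2020; Price et al., 2022). Hardt and Moitra (2013) locate a sharp threshold for robust subspace recovery under the small set expansion hypothesis. We know of no earlier result giving a sequence of thresholds, with exact exponents between them, for a robust objective.

Several of our tools are borrowed. Gridding the concave directions is the method of Vavasis (1992) for quadratic programs, where those directions are fixed and known. Keeping a list of candidates is familiar from Charikar et al. (2017). Hiding a bump goes back to Nemirovski and Yudin (1983). Pardalos and Vavasis (1991) proved that quadratic programming with one negative eigenvalue is NP-hard. Theorem 7 needs its own reduction, because the constraints must be a simplex and the Hessian must be a multiple of the identity minus a Gram matrix of limited trace. It uses repeated folding by absolute values, as in Telgarsky (2016).

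## 6. Conclusion

The cost of minimizing $\mathcal L_\beta$ globally is determined by how much must be ignored. It is logarithmic below $\theta_1$, climbs through the powers $\varepsilon^{-k/2}$, and is exponential above $\theta_\infty$.

We have not determined the cost exactly at the thresholds, and a logarithm separates the exponents in Theorem 6(c) and (d). The constant in Theorem 6(a) is large, so that result identifies an exponent and is not a practical method.

## Appendix A. Proof of Proposition 2

**(P1).** Put $t_i=\ell_i(m)/(2\beta)$. For $\mathbf w\in\triangle$ and any real $\alpha$,

$$2\langle\mathbf w,\mathbf t\rangle_\mu+\|\mathbf w-\mathbf 1\|_\mu^2=2\alpha-1+\mathbb E\big(w_i^2-2w_i(\alpha-t_i)\big).$$

Minimizing each term over $w_i\ge0$ gives

$$\mathcal L_\beta(m)/\beta\ge2\alpha-1-\mathbb E[\alpha-t_i]_+^2,\quad\text{with equality at }\alpha=a.\tag{3}$$

The optimal weights satisfy $0\le w_i\le a$. Hence $a\ge1$ and $\mathbb Ew_i^2\le a$, and (3) gives $\mathcal L_\beta/\beta\ge a-1$. The identity in (P1) follows from $\min\{t_i,a\}=a-w_i$.

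**(P2).** Let $\delta=\sqrt{L/2}\,\|m'-m\|$. Smoothness and $\|\nabla\ell_i\|^2\le2L\ell_i$ give $\ell_i(m')\le(\sqrt{\ell_i(m)}+\delta)^2$. Put $\eta=2\beta a(m)$. For $i\in A(m)$ we have $\ell_i(m)<\eta$, so

$$(\sqrt\eta+\delta)^2-\ell_i(m')\ge\eta-\ell_i(m).$$

The level $(\sqrt\eta+\delta)^2/(2\beta)$ therefore gives average weight at least one at $m'$, so it is at least $a(m')$. Exchanging $m$ and $m'$ completes the proof.

**(P3).** Smoothness is immediate. Write $\langle\mathbf w,\ell\rangle_\mu=a\,\mathbb E\ell_i-\mathbb E(a-w_i)\ell_i$. The first term is $a\lambda$-strongly convex. The subtracted term is $(a-1)L$-smooth, because $a-w_i\ge0$. Finally, $a\lambda-(a-1)L=\lambda(1-(h-1)(a-1))$.

**(P4).** The minimizing weights are unique, so Danskin's theorem gives the gradient. It is locally Lipschitz by (P2).

Restrict all functions to a line in direction $v$. At almost every point, $a$, all $w_i$ and all $\ell_i'$ are differentiable, and

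$$\mathcal L_\beta''=\mathbb E\,w_i\ell_i''+\mathbb E\,w_i'\ell_i'.$$

The first term is bounded on both sides by (P3). For $i\notin A$, the function $w_i$ is at its minimum, so $w_i'=0$. For $i\in A$, we have $w_i'=a'-\ell_i'/(2\beta)$. Since $\mathbb Ew_i'=0$, the number $2\beta a'$ is the mean of $\ell_i'$ over $A$. Thus

$$\mathbb E\,w_i'\ell_i'=-\frac1{2\beta}\,\mathbb E\,\chi_A(\ell_i'-2\beta a')^2\in[-v^\top Mv,\ 0].$$

Lastly, $\operatorname{tr}M\le(L/\beta)\,\mathbb E\chi_A\ell_i\le2L(a-1)$ by (P1). ∎

## Appendix B. Proof of linear convergence

**Proof of Lemma 3** Take two models in the set. Let $F(b)$ be the maximum of $\mathcal L_b/b$ on the segment joining them. The function $F$ is continuous. It tends to zero as $b\to\infty$, because $\mathcal L_b\le\mathbb E\ell_i$.

Suppose $F(\beta)>\tau$. Then some $b\ge\beta$ has $\tau<F(b)\le\theta_1$. By (2), $\mathcal L_b$ is convex on the segment, so its maximum is at an endpoint. At the endpoints, $\mathcal L_b/b\le\mathcal L_\beta/\beta\le\tau$, a contradiction.

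So the segment lies in the set, and (2) gives the strong convexity. ∎

**Proof of Theorem 4** We show by induction that $\mathcal L_{b_s}(m^{s-1})\le\tau b_s$. Step 2 gives this for $s=1$. Assume it for $s$, and write $b=b_s$ and $g=\nabla\mathcal L_b(m^{s-1})$.

By (P1) and (P3) the weighted loss is strongly convex, so the M step is well defined. It does at least as well as a gradient step on that loss. Hence

$$\mathcal L_b(m^s)\le\mathcal L_b(m^{s-1})-\|g\|^2/(2L).$$

Since $b\ge\beta$, we have $\mathcal L_b(m^*)\le\kappa b$. By Lemma 3, $\mathcal L_b$ is $\gamma L$-strongly convex between $m^{s-1}$ and $m^*$, so

$$\mathcal L_b(m^*)\ge\mathcal L_b(m^{s-1})-\|g\|^2/(2\gamma L).$$

Together these give

$$\mathcal L_b(m^s)\le(1-\gamma)\mathcal L_b(m^{s-1})+\gamma\mathcal L_b(m^*)\le\big(\tau-\gamma(\tau-\kappa)\big)b.\tag{4}$$

Consequently

$$b_{s+1}\le\max\big\{\beta,\ \big(1-\gamma(\tau-\kappa)/\tau\big)b_s\big\}\le b_s.$$

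Then $\mathcal L_{b_{s+1}}(m^s)\le\mathcal L_{b_s}(m^s)\le\tau b_{s+1}$, which completes the induction.

Next we bound $b_1$. Let $\mathbf w^*$ be the weights of $m^*$ at $\beta$. The model $m^*$ minimizes the $\mathbf w^*$-weighted loss. Using these weights at $m^0$ gives, for $b\ge\beta$,

$$\mathcal L_b(m^0)\le\tfrac L2\|m^0-m^*\|^2+\kappa b\le h\beta D^2+\kappa b.$$

So $b_1/\beta\le\max\{1,2hD^2/(\tau-\kappa)\}$.

After $\lceil\frac{\tau}{\gamma(\tau-\kappa)}\log(b_1/\beta)\rceil$ iterations the regularization equals $\beta$, and it stays there. The optimality gap is then at most $\tau\beta<\beta$. By (4), every further iteration multiplies it by at most $1-\gamma$. ∎

## Appendix C. Proof of Theorem 6

### C.1. Upper bounds

Replacing $\ell_i(m)$ by $\ell_i(\sqrt{2\beta/\lambda}\,m)/(2\beta)$, we may assume $\beta=1/2$, $\lambda=1$, $L=h$ and $\|m^0-m^*\|\le D$. Write $\Phi=\mathcal L_{1/2}$ and let $\mathbf w^*$ be the weights of $m^*$. By (P1), $\|\mathbf w^*\|_\mu^2\le a(m^*)\le1+\kappa$.

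Suppose $\|m-m^*\|\le r$ and $i\in A(m)\cup A(m^*)$. By (P2), $\sqrt{\ell_i(m)}\le\sqrt{1+\kappa}+r\sqrt{h/2}$. Therefore

$$\|\nabla\ell_i(m)\|\le G(r):=\sqrt{2h(1+\kappa)}+hr.\tag{5}$$

**Lemma 8** *Suppose $\rho=1-(h-1)\kappa>0$, and let $r_0>0$. One can compute a list that contains a model within $r_0$ of $m^*$. Its length and the number of queries are bounded in terms of $h,\kappa,D,r_0$.*

**Proof** By (P3), $f(m)=\langle\mathbf w^*,\ell^m\rangle_\mu$ is $\rho$-strongly convex and $h$-smooth. Its minimizer is $m^*$. The step $m\mapsto m-\nabla f(m)/h$ thus multiplies the distance to $m^*$ by at most $1-\rho/h$. We guess this step approximately.

Given a model $m$ and a radius $r\ge r_0$, let $g_i=\nabla\ell_i(m)$ if its norm is at most $G(r)$, and $g_i=0$ otherwise. Form the ellipsoid

$$\mathcal E=\{\mathbb E\,u_ig_i:\|\mathbf u\|_\mu^2\le1+\kappa\}.$$

If $\|m-m^*\|\le r$, then $\nabla f(m)\in\mathcal E$ by (5).

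The squared semiaxes of $\mathcal E$ sum to at most $(1+\kappa)G(r)^2$. So at most $16(1+\kappa)G(r)^2/(\rho r)^2$ semiaxes exceed $\rho r/4$. A $(\rho r/4)$-net of the section spanned by these axes is a $(\rho r/2)$-net of $\mathcal E$. Since $G(r)/r\le G(r_0)/r_0$, its size is bounded in terms of $h,\kappa,r_0$.

The *children* of $m$ are the models $m-g/h$ with $g$ in the net. If $m$ is within $r$ of $m^*$, some child is within $(1-\rho/(2h))r$. Start from the list $\{m^0\}$ with $r=D$. Replace every model by its children and shrink $r$ by this factor, until $r\le r_0$. ∎

**Lemma 9** *Let $\kappa<\theta_{k+1}$. There are $r>0$, depending only on $h,\kappa,k$, and a procedure with the following property. Given a model $\bar m$, it makes $O(\varepsilon^{-k/2})$ queries. If $\|\bar m-m^*\|\le r$, one of them is at an $\varepsilon$-minimizer.*

**Proof** *Step 1: a fixed subspace.* Let $B$ be the ball of radius $r\sqrt{k+1}$ about $\bar m$, and let $\delta=r\sqrt{h(k+1)/2}$. By (P2), every $m\in B$ satisfies

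$$a(m)\le\bar a:=(\sqrt{1+\kappa}+2\delta)^2,\qquad A(m)\subseteq I:=\Big\{i:\sqrt{\ell_i(\bar m)}\le\sqrt{a(\bar m)}+2\delta\Big\}.$$

Since $a\ge1$, each $i\in I$ has $\ell_i(\bar m)\le(1+2\delta)^2\min\{\ell_i(\bar m),a(\bar m)\}$. By (P1), the matrix

$$\bar M=\mathbb E\,\chi_I\nabla\ell_i(\bar m)\nabla\ell_i(\bar m)^\top$$

has trace at most $2h(1+2\delta)^2(\bar a-1)$. Let $U$ be the span of its top $k$ eigenvectors, or $\mathbb R^d$ if $d\le k$.

For a unit vector $v\perp U$ and $m\in B$, smoothness and the triangle inequality in $\|\cdot\|_\mu$ give

$$\sqrt{v^\top M(m)v}\le(1+2\delta)\sqrt{\frac{2h(\bar a-1)}{k+1}}+hr\sqrt{k+1}.$$

As $r\to0$, the resulting curvature bound in (P4) tends to $1-\kappa/\theta_{k+1}$. Fix $r$ so that the bound is at least $\sigma=(1-\kappa/\theta_{k+1})/2$, and so that $\bar a\le2+\kappa$.

On $B$, the function $\Phi$ is then $\sigma$-strongly convex in the directions orthogonal to $U$. All its curvatures lie in $[-H,H]$, where $H=3h(1+\kappa)$, so $\nabla\Phi$ is $H$-Lipschitz on $B$.

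*Step 2: the search.* Let $u$ range over the cube in $U$ whose orthonormal coordinates lie in $[-r,r]$. Let $Y=\{y\perp U:\|y\|\le r\}$, with projection $P_Y$. All points $\bar m+u+y$ lie in $B$. Define

$$T_u(y)=P_Y\big(y-\sigma H^{-2}\nabla\Phi(\bar m+u+y)\big).$$

Strong convexity and the Lipschitz bound make $T_u$ a contraction of $Y$ with factor $\vartheta=\sqrt{1-\sigma^2/H^2}$. Its fixed point $y(u)$ minimizes $\Phi(\bar m+u+\cdot)$ on $Y$. Since $T_u(y)$ is $1$-Lipschitz in $u$, the map $y(u)$ is $(1-\vartheta)^{-1}$-Lipschitz.

Take a grid of spacing $s$ in the cube, and visit its points along a path of neighbors. At each point, approximate $y(u)$ within $s$ by iterating $T_u$ from the previous approximation. The first point needs $O(1+\log(r/s))$ queries and each later point needs $O(1)$. These numbers can be fixed in advance.

Write $m^*=\bar m+u^*+y^*$ with $u^*$ in the cube and $y^*\in Y$. Global optimality gives $y^*=y(u^*)$. So the model computed at the grid point nearest $u^*$ is within $O(s)$ of $m^*$. By (P4) and $\nabla\Phi(m^*)=0$, its optimality gap is $O(s^2)$. Take $s$ to be a small multiple of $\sqrt\varepsilon$, and query every computed model. ∎

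**Proof of (a)** The assumption implies $(h-1)\kappa<1$. Apply Lemma 8 with $r_0=r$. Run Lemma 9 from every model in the list, and return the best model queried. ∎

**Proof of (c)** Let $G=G(D)$. For a model $m$, put

$$I=\{i:\|\nabla\ell_i(m)\|\le G\},\qquad\bar M=\mathbb E\,\chi_I\nabla\ell_i(m)\nabla\ell_i(m)^\top.$$

Then $\operatorname{tr}\bar M\le G^2$. Let $e_1,e_2,\dots$ be its eigenvectors, ordered by decreasing eigenvalue. The children of $m$ are

$$m-\frac{\nabla\Phi(m)}{4h}\qquad\text{and}\qquad m\pm\frac{\sqrt\varepsilon}{2G}\,e_j\quad\text{for }j\le J=\lceil4G^2D^2/\varepsilon\rceil.$$

Suppose that $v=m-m^*$ has norm at most $D$ and that $\Delta=\Phi(m)-\Phi(m^*)>\varepsilon/2$. Let $\mathbf w$ be the weights of $m$, and let $z_i=\langle\nabla\ell_i(m),v\rangle$. Convexity of the losses and strong convexity of the weight problem give

$$\Phi(m^*)\ge\Phi(m)+\tfrac12\|\mathbf w^*-\mathbf w\|_\mu^2-\langle\mathbf w^*,\mathbf z\rangle_\mu.$$

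By (5), $\mathbf w^*-\mathbf w$ is supported on $I$. Completing the square yields

$$\Delta\le\langle\nabla\Phi(m),v\rangle+\tfrac12v^\top\bar Mv.$$

If $\langle\nabla\Phi(m),v\rangle\ge\Delta/2$, the first child lowers $\|v\|^2$ by at least $\Delta/(8h)$. Here we used $\|\nabla\Phi(m)\|^2\le2h\Delta$, which follows from the upper curvature bound.

Otherwise $v^\top\bar Mv>\varepsilon/2$. The eigenvectors after the first $J$ contribute at most $\varepsilon/4$. So some $j\le J$ has $\langle e_j,v\rangle^2\ge\varepsilon/(4G^2)$, and one of its two children lowers $\|v\|^2$ by at least $\varepsilon/(4G^2)$.

The tree rooted at $m^0$ therefore contains an $\varepsilon$-minimizer at depth $O(1/\varepsilon)$. Its degree is $O(1/\varepsilon)$, and we query all nodes down to that depth. ∎

### C.2. Lower bounds

We keep $\beta=1/2$ and $\Phi=\mathcal L_{1/2}$, and take $m^0=0\in\mathbb R^k$. Adding one function of $m$ to all the losses adds that function to $\Phi$.

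**Lemma 10** *Let $\lambda\le1$, $L=h\lambda$, $\delta>0$ and $0<r\le D$. Suppose that some nonnegative losses on $\mathbb R^k$ are $2\delta$-strongly convex and $(L-\delta)$-smooth, with a $(\lambda+\delta)$-strongly convex average. Suppose also that $2\min\Phi\le\kappa$, and that every $m$ with $\|m\|\le r$ minimizes $\Phi$. Then*

$$\mathsf N(\varepsilon)\ge\frac23\left(\frac{\delta r^2}{36\varepsilon}\right)^{k/2}-1.$$

**Proof** The function $\varphi(x)=[1-\|x\|^2]_+^2/8$ is $1$-smooth. Put $s=3\sqrt{\varepsilon/\delta}$. A maximal $2s$-separated subset $Z$ of the ball of radius $r$ has at least $(r/(2s))^k$ points. For $u\in Z$, define

$$\ell_i^u(m)=\ell_i(m)+\delta s^2/8-\delta s^2\varphi\big((m-u)/s\big).$$

This instance has type $(h,\kappa,D)$ and minimizer $u$. Since $\delta s^2/8>\varepsilon/2$, all its $\varepsilon$-minimizers lie in the open ball $B_u$ of radius $s$ about $u$. These balls are disjoint.

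Fix the random seed of an algorithm that makes $\mathsf N$ queries. Run it on the reference losses $\ell_i+\delta s^2/8$. The models in the replies, together with the output, meet at most $\mathsf N+1$ of the balls.

If they avoid $B_u$, the run on instance $u$ is identical, and so it fails. This is clear for queries that name a model. For a query that names weights, the reference minimizer lies outside $B_u$. It is therefore stationary for the weighted loss of instance $u$, and by strong convexity it is the unique minimizer of that loss.

Averaging over $u$ and the seed gives $2/3\le(\mathsf N+1)/|Z|$. ∎

**Proof of (b)** *Step 1: a nearly flat minimum.* Choose $h'\in(1,h)$ so close to $h$ that $q_0=k/((k+2)h')$ satisfies $q_0/(1-q_0)<\kappa$. Fix $\delta>0$ with $3\delta<2/(k+2)$ and $h'+2\delta\le h(1-2\delta)$. Set $\lambda=1-2\delta$.

For a rational $q$ slightly above $q_0$, define

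$$p=1-q,\qquad\rho=\frac{1-qh'}p,\qquad T=\frac{k\rho}{2qh'},\qquad\omega=1-pT.$$

Then $3\delta<\rho\le1$ and $q/p<\kappa$. Also $\omega>0$, and $\omega\to0$ as $q\downarrow q_0$.

Give a fraction $p$ of the data the loss $\frac\rho2\|m\|^2$. Divide the rest equally among the $2k$ losses $\frac{h'}2\|m-z\|^2$, where $z$ is $\pm\sqrt{2T/h'}$ times a coordinate vector. The average loss has curvature $p\rho+qh'=1$.

At $m=0$ the level is $a=1+qT$, and the two groups have weights $a$ and $\omega$. Uniform weights on the first group show that $2\Phi(0)\le q/p$.

Over the $2k$ choices of $z$, the numbers $\xi_z=h'\langle z,m\rangle$ have mean zero and mean square $\rho\|m\|^2/q$. Apply (3) with $\alpha=a+\frac\rho2\|m\|^2$. In the second group, $\alpha-\ell_i(m)\le\omega+\xi_z$. Hence

$$2\Phi(m)\ge2a+\rho\|m\|^2-1-pa^2-q\big(\omega^2+\rho\|m\|^2/q\big)=2\Phi(0).$$

So the origin is a global minimizer. Near it all weights are positive, so $\Phi$ is the mean of the losses minus half their variance. Using $1-\rho=q(h'-\rho)$, this gives

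$$\Phi(m)-\Phi(0)=\tfrac12(1-\rho)\,\omega\|m\|^2-\tfrac18pq(h'-\rho)^2\|m\|^4.\tag{6}$$

*Step 2: flattening.* Fix a smooth $\zeta:\mathbb R^k\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Let

$$\psi(m)=\zeta(m/r)\big(\Phi(m)-\Phi(0)\big).$$

For small $r$, (6) gives $0\le\psi\le C_1r^2$ and $\|\nabla^2\psi\|\le C_1(\omega+r^2)$, where $C_1$ depends only on $k$ and $h$. Choose first $q$ and then $r\le D$ so that

$$C_1(\omega+r^2)\le\delta,\qquad q/p+2C_1r^2\le\kappa.$$

The losses $\ell_i-\psi+C_1r^2$ have the objective

$$\Phi(0)+C_1r^2+\big(1-\zeta(m/r)\big)\big(\Phi(m)-\Phi(0)\big).$$

They satisfy all hypotheses of Lemma 10, with $\delta$ and $r$ independent of $\varepsilon$. ∎

**Proof of (d)** Choose a rational $q\in(1/h,1)$ with $q/p<\kappa$, where $p=1-q$. Choose $0<r\le\min\{1,D\}$ with $q/p+4r^2\le\kappa$ and $1/q+2r^2\le h$. Let

$$g(x)=\begin{cases}r(x+2r),&x\ge-r,\\ \tfrac14[x+3r]_+^2,&x\le-r.\end{cases}$$

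This function is nonnegative, convex and $\frac12$-smooth, and $g(x)\ge r(x+2r)$ everywhere.

In a dimension $k$ to be chosen, put $\rho=pr^2/k$ and $a=1/p+2r^2$. Divide a fraction $p$ of the data equally among the $2k$ losses $g(\pm m_j)+\frac\rho2\|m\|^2$. Give the rest the loss $a+\frac12(1/q+\rho)\|m\|^2$.

Formula (3) with $\alpha=a+\frac\rho2\|m\|^2$ yields

$$2\Phi(m)\ge2a+\rho\|m\|^2-1-p\big(p^{-2}+r^2\|m\|^2/k\big)=q/p+4r^2.$$

For $\|m\|\le r$, this $\alpha$ gives weights $1/p\mp rm_j$ to the first group and zero to the second. They average to one, so equality holds.

Lemma 10 applies with $\lambda=1$ and $\delta=\rho/2$. Taking $k=\lfloor pr^4/(288\varepsilon)\rfloor$ gives $\mathsf N(\varepsilon)\ge\frac23\cdot2^k-1$. ∎

## Appendix D. Proof of Theorem 7

We may assume $\kappa\le1$. We reduce from Partition: given positive integers $u_1,\dots,u_K$, is $\sum_j\pm u_j=0$ for some choice of signs?

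*Step 1: folding.* Let $W=\sum_ju_j$. Consider the two sequences $c_j=W2^{K-j}$ and $c_j=W2^{K-j}+u_j$. In each, every term is at least the sum of the later terms. For $\sigma>0$ and $s\in\mathbb R$, define

$$\zeta_1=s,\qquad\zeta_{j+1}=|\zeta_j|-\sigma c_j.$$

Then $\zeta_{K+1}=0$ if and only if $s=\sigma\sum_j\pm c_j$ for some signs. One direction follows by solving the recursion backwards. The other holds because the first term of such a sum dominates the rest.

Both recursions end at zero for a common $s$ if and only if Partition has a solution. Indeed, equal signed sums of the two sequences make some $\sum_j\pm u_j$ a multiple of $2W$, and hence zero. For the converse, use the same signs in both sequences.

*Step 2: a quadratic form.* Let $\xi>0$ be a small rational. Call a quantity *negligible* if it is at most $\xi\cdot2^{\mathrm{poly}}$ in absolute value, where the polynomial is in the length of the Partition instance. Every smallness requirement below is met with $\log(1/\xi)$ polynomial.

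The variables are $s\in\mathbb R$, $y_0\ge0$, and, separately for each sequence, $y_j^+,y_j^-\ge0$ for $j\le K$. For each sequence put

$$z_1=\xi s,\qquad z_{j+1}=\xi(y_j^++y_j^-)-\xi^{j+1}c_jy_0.$$

Let $Q(s,y)$ be the sum, over the two sequences, of

$$\frac1{1+\xi^2}\left(\sum_{j=1}^K\Big[(y_j^+-y_j^--z_j)^2+2y_j^+y_j^-\Big]+z_{K+1}^2\right).$$

Then $Q\ge0$. It vanishes exactly when $y_j^\pm=[\pm z_j]_+$ and $z_{K+1}=0$ for both sequences. In that case $z_j=\xi^j\zeta_j$, with $\sigma=y_0$. So for any fixed $y_0>0$, the form has a zero if and only if Partition has a solution.

Rename the $J=4K+1$ nonnegative variables $y_0,\dots,y_{J-1}$. In the symmetric matrix of $Q$ we have $Q_{jj}=1$ for $j\ge1$. All other entries, including $Q_{ss}$ and $Q_{00}$, are negligible.

*Step 3: the data.* Fix positive integers $n_0,n_1$ with $1/2<2n_1/n_0<\kappa$. Multiply both by a common factor $O(K)$ so that $(2n_1+J)/n_0\le\kappa$. The data are $n_0$ copies of the origin, $n_1$ copies each of $v$ and $-v$, and points $x_0,\dots,x_{J-1}$. The vectors $v$ and $x_j$ are specified below.

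Put $n=n_0+2n_1+J$, $p=n_0/n$, $q=2n_1/n$ and $P=p+q$. By (1), $\min\mathcal L_1\le1/p-1\le\kappa$, so the promise holds.

Write $\pi=\mathbf w/n$ and minimize over $m$ first. Then $1+\min\mathcal L_1$ is the minimum, over probability vectors $\pi$, of the variance of the data under $\pi$ plus $n\sum_i\pi_i^2$. At a minimum, copies of a point have equal mass.

Let $S$ and $s$ be the sum and the difference of the total masses at $v$ and $-v$. Let $y_j$ be the mass of $x_j$, and put $Y=\sum_jy_j$ and $T=\|v\|^2$. The constraints are $y\ge0$ and $|s|\le S\le1-Y$. The objective is

$$\begin{aligned}&TS+\frac{S^2}q+\frac{(1-S-Y)^2}p+\Big(\frac1q-T\Big)s^2-2s\sum_jy_j\langle v,x_j\rangle\\&\qquad+\sum_jy_j\|x_j\|^2-\Big\|\sum_jy_jx_j\Big\|^2+n\sum_jy_j^2.\end{aligned}\tag{7}$$

Its first three terms equal $C_0-\Gamma Y+Y^2/P+\frac P{pq}(S-S_Y)^2$, where

$$C_0=\frac{1+qT-pqT^2/4}P,\qquad\Gamma=\frac{2+qT}P,\qquad S_Y=\frac qP\Big(1-Y-\frac{pT}2\Big).$$

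Set $\Lambda=(nP-2)/(P-qQ_{ss})$ and prescribe the inner products

$$\begin{gathered}T=\frac1q-\Lambda Q_{ss},\qquad\langle v,x_j\rangle=-\Lambda Q_{sj},\qquad\langle x_j,x_l\rangle=\frac1P-\Lambda Q_{jl}\quad(j\ne l),\\ \|x_0\|^2=\Gamma-\xi,\qquad\|x_j\|^2=\Gamma\quad(j\ge1).\end{gathered}$$

The choice of $\Lambda$ ensures $n+1/P-\Gamma=\Lambda$.

Up to negligible entries, this Gram matrix is block diagonal, with blocks $1/q$ and $(2I+\mathbf 1\mathbf 1^\top)/P$. It is therefore positive definite. Rational vectors realizing it can be found in polynomial time: take its rational $LDL^\top$ factorization, and write each pivot $\alpha/\alpha'=\alpha\alpha'/\alpha'^2$ as a sum of rational squares using the binary expansion of $\alpha\alpha'$.

*Step 4: correctness.* Let $\Lambda_0=\Lambda(1-Q_{00})+\xi$. Both $\Lambda$ and $\Lambda_0$ differ negligibly from $n-2/P\ge4$. Substituting the inner products turns (7) into

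$$C_0-\frac{\xi^2}{4\Lambda_0}+\frac P{pq}(S-S_Y)^2+\Lambda Q(s,y)+\Lambda_0\Big(y_0-\frac\xi{2\Lambda_0}\Big)^2.$$

Put $V=C_0-\xi^2/(4\Lambda_0)-1$. Then $\min\mathcal L_1\ge V$. Equality requires a zero of $Q$ with $y_0=\xi/(2\Lambda_0)>0$, and hence a solution of Partition.

Conversely, a solution gives such a zero, at which $s$ and $Y$ are negligible. Then $S_Y$ differs negligibly from $(2q-p)/(2P)$, which is a fixed number in $(0,1)$ because $q/p>1/2$. So $S=S_Y$ is feasible, and $\min\mathcal L_1=V$. This proves NP-hardness.

Finally, the minimum of a rational quadratic function over a rational polytope is a rational number of polynomial bit length (Vavasis, 1990). In the negative instances, therefore, $\min\mathcal L_1\ge V+2^{-\mathrm{poly}}$. Evaluating $\mathcal L_1$ at an $\varepsilon$-minimizer, with $\log(1/\varepsilon)$ polynomial, decides Partition. ∎
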